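# Revenue Maximization in Transportation Networks: Holding Prices for $w$ Steps Has Approximation Threshold $\ln w\pm O(\log\log w)$

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem, introduced by Bhawalkar, Kollias, and Purohit, of pricing the trips of a network and routing a fleet to collect as much revenue as possible. They give a constant factor approximation when demands and prices are both static, and an $O(\log n)$-approximation on $n$ locations when both may change at every step. We determine what is achievable when demands change at every step but each price must be held for $w$ steps.

For vehicles that may start anywhere and may wait, we give a $(\ln w+\ln\ln w+O(1))$-approximation. Its running time is polynomial in the input size, the fleet size, and the horizon $T$. Our main result is a matching lower bound: for every sufficiently large constant $w$, it is NP-hard to achieve a factor of $\ln w-O(\log\log w)$.

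With one price per trip ($w=T$), a factor of $(1-\epsilon)\ln T$ is NP-hard even for a single vehicle on a line with $n\le T\le n^2$. Under this pricing rule, a logarithmic guarantee is therefore the best possible unless P = NP. Under the same rule and assumption, the constant factor for static demands does not extend to impatient riders who are each present for only part of the horizon.

**2012 ACM Subject Classification** Theory of computation → Approximation algorithms analysis

**Keywords and phrases** Pricing, vehicle routing, hardness of approximation

## 1 Introduction

Demand for transportation usually moves faster than fares do. A bus company publishes one fare per trip for the whole day, and even a ride-sharing platform updates its prices only periodically. A single price then applies to many departures, whose riders may value the trip very differently. The best price depends on which of these departures the fleet will make, and the best departures depend on the prices.

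Bhawalkar, Kollias, and Purohit [2] capture the interplay of prices and routes in the Transportation Network Pricing problem. A solution in their model has one price per trip, and they obtain a 12-approximation for static demands. For dynamic demands they obtain an $O(\log n)$-approximation [2, Theorem 14], and they propose this setting as a way to treat impatient riders. That algorithm, however, also relaxes the pricing rule, since it selects a new price for each trip at each time step. This leads to the question:

*How well can revenue be approximated when demands change over time and prices cannot keep up with them?*

We let a parameter $w$ specify how long a price must be held. The value $w=1$ is the setting of their dynamic algorithm, and $w=T$ is their original rule of one price per trip. For every $w$, it is easy to find optimal routes for given prices and optimal prices for given routes. We show that finding both has approximation threshold $\ln w$, up to lower order terms.

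### 1.1 Our Contributions

In Section 3 we give an approximation algorithm with ratio $\min\{w+1,\ \ln w+\ln\ln w+O(1)\}$. The ratio is independent of the network, the horizon, and the fleet size. The algorithm uses the freedom of vehicles to start anywhere and to wait. For polynomial horizons, it extends the $O(\log n)$ guarantee of [2] to one price per trip.

In Section 4 we show that this extension cannot be improved. For $w=T$ and every fixed $\epsilon>0$, a factor of $(1-\epsilon)\ln T$ is NP-hard. This holds for one vehicle on a path, when every rider wants to travel a single edge in the same direction.

Section 5 contains our main result. For every sufficiently large *constant* $w$, a factor of $\ln w-O(\log\log w)$ is NP-hard when the fleet size is part of the input. Here the reduction needs many vehicles. The difficulty is that they are interchangeable: they can gather in the most profitable parts of the network and change routes wherever two routes meet. We control the first effect with a moment bound for repeated games, and the second by lifting the game along a system of unique paths.

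In Section 6 we turn to impatient riders. If each trip has one price and each rider is present during one of $J$ equal periods, a factor of $J^{\Omega(1)}$ is NP-hard for every large constant $J$. The case $J=1$ is the static model of [2]. In Section 7 we note that the lower bound of Section 4 also holds for selfish drivers.

Our lower bounds require prices that are held while demands change. They do not determine the best constant for the static model or for $w=1$.

### 1.2 Related Work

Apart from [2], the closest work is by Zhao, Chen, Zhang, and Zhou [17]. They allow a separate price at every step, in a model with driving costs and given starting positions. They prove NP-hardness, solve the concave case by minimum cost flow, and suggest concave envelopes in general. Minimum cost flow is also used for dispatching in [13]. Combined with the envelope bound of [2, Claim 9], it already gives a factor of 2 for $w=1$, so we do not claim that case as new.

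Waserhole, Jost, and Brauner [15] prove APX-hardness for pricing a vehicle sharing system in which requests are served in order of arrival and the operator does not choose routes. Ye, Chen, and Chen [16] prove hardness within $824/823$ for dial-a-ride with fixed revenues. Static prices under stationary stochastic demand are studied in [1, 8]. We know of no earlier superconstant lower bound for the model of [2] under any holding period.

Several of our tools come from elsewhere. Rider classes with geometrically spaced values and equal total value are standard in lower bounds for pricing [4, 6]. Label Cover gadgets are placed in series for Stackelberg path pricing in [3]. Encoding labels by a code and decoding with squared correlations is standard in PCP constructions [10]. Obtaining unique paths from directions in convex position is an idea used by Hesse [11] and by Coppersmith and Elkin [5]. Our reductions start from results of Dinur and Steurer [7], Feige [9], and Raz [14].

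## 2 Model and Preliminaries

There are $n$ locations, $k$ vehicles of unit capacity, and a horizon $T$. Each ordered pair $e$ of distinct locations is a *trip* with a positive integer length $l_e$, and lengths are symmetric.

A *slot* is a pair $s=(e,t)$ with $t\in\{0,\dots,T-l_e\}$. The input lists the riders of each slot together with their positive integer values. We write $d_s(q)$ for the number of riders of $s$ with value at least $q$.

A *route* is a sequence of slots $(e_1,t_1),(e_2,t_2),\dots$ in which $e_{i+1}$ starts where $e_i$ ends and $t_{i+1}\ge t_i+l_{e_i}$. As in [2], a route may start anywhere. It may also wait, which amounts to giving every location a loop of length one.

The *holding period* $w$ divides time into intervals $[iw,(i+1)w)$. A *block* consists of the slots of one trip within one interval. A solution has $k$ routes and a price $q_b$ for each block $b$. If $x_s$ routes use slot $s$, its revenue is
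$$\sum_b q_b\sum_{s\in b}\min\{x_s,d_s(q_b)\}.$$
Following [2], we allow running time polynomial in $k$, $T$, and the input size. All numbers produced by our reductions are polynomially bounded.

The *time-expanded network* has a node for each location and time, an arc for each slot, and arcs for waiting. It is acyclic. By a *flow* we mean a possibly fractional flow of value $k$ from time $0$ to time $T$. The revenue formula applies to flows as well.

▶ **Observation 1.** *Given prices, we can find in polynomial time $k$ routes that earn at least as much as any flow.*

**Proof.** Replace each slot $s\in b$ with two parallel arcs. One has capacity $d_s(q_b)$ and profit $q_b$, and the other has unlimited capacity and no profit. Capacities are integral, so we can compute an integral flow of maximum profit and decompose it into $k$ routes. ◀

## 3 Price Setting with Shifted Routes

One might try to solve the problem for $w=1$ and then choose the best price in each block. The optimum for $w=1$ is too large a benchmark for this purpose. Take one trip of length one, $T=w$, and $2^w$ vehicles, and give slot $t$ a group of $2^t$ riders of value $2^{w-t}$. Separate prices earn $w2^w$, while any single price earns less than $2^{w+1}$.

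Our algorithm instead proceeds in three stages.

**Solve a linear relaxation.** The relaxation chooses a flow and a distribution over prices for each block.

**Shift a small part of the flow in time.** Every slot then receives a noticeable share of the supply of its block.

**Set prices and reroute.** Each block takes the best price for the new flow, and Observation 1 supplies the routes.

### 3.1 The Relaxation

Let $Q_b$ be the set of rider values in block $b$. The variables are a flow $x$ and nonnegative numbers $y_{b,q}$ and $z_{s,q}$, for $s\in b$ and $q\in Q_b$. We maximize $\sum_b \mathrm{LP}_b$, where $\mathrm{LP}_b=\sum_{s\in b}\sum_{q\in Q_b}q\,z_{s,q}$, subject to
$$\sum_{q}y_{b,q}\le1,\qquad z_{s,q}\le y_{b,q}\,d_s(q),\qquad \sum_q z_{s,q}\le x_s .$$

This is a relaxation. In a block that earns revenue, we may raise the price to the next value $q\in Q_b$ without losing a sale. We then set $y_{b,q}=1$ and $z_{s,q}=\min\{x_s,d_s(q)\}$.

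Fix an optimal solution $(x,y,z)$ and write $x(b)=\sum_{s\in b}x_s$.

▶ **Lemma 2.** *We can compute a flow $\bar x$ with $\bar x_s\ge x(b)/(2w)$ for every block $b$ and every $s\in b$.*

**Proof.** Decompose $x$ into weighted routes. For an integer $\Delta$ with $|\Delta|<w$, add $\Delta$ to every departure time and delete the trips that no longer fit in the horizon. The deleted trips form a prefix or a suffix of each route, so the result is a flow. Let $\bar x$ be the average of these $2w-1$ flows. For any $s,s'\in b$, one of the shifts moves all the flow of $s'$ to $s$. Summing over $s'$ proves the lemma. ◀

### 3.2 Price Setting

For $\alpha\in[0,1)$, let $x'=(1-\alpha)x+\alpha\bar x$. We give block $b$ the price that attains
$$R_b=\max_{q\in Q_b}\ q\sum_{s\in b}\min\{x'_s,d_s(q)\}.$$

▶ **Lemma 3.** *If $\alpha=0$, then $\mathrm{LP}_b\le(w+1)R_b$. If $\alpha>0$, then*
$$\mathrm{LP}_b\le\left(1+\frac{1+\ln(2w/\alpha)}{1-\alpha}\right)R_b .$$

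**Proof.** Let $u_s=(1-\alpha)x_s+\alpha x(b)/(2w)$. Then $u_s\le x'_s$ and $\sum_{s\in b}u_s\le x(b)$. Slots with $u_s=0$ contribute nothing to $\mathrm{LP}_b$, and we ignore them.

Call a pair $(s,q)$ *light* if $d_s(q)\le u_s$, and *heavy* otherwise. The light pairs contribute at most
$$\sum_q y_{b,q}\cdot q\sum_{s:\,(s,q)\text{ light}}d_s(q)\le\sum_q y_{b,q}R_b\le R_b .$$

For each slot that is in a heavy pair, take its largest heavy price. Number these slots $1,\dots,f$ so that their prices satisfy $q_1\ge\dots\ge q_f$. Under $x'$, the price $q_i$ makes at least $u_1+\dots+u_i$ sales, so $q_i\le R_b/(u_1+\dots+u_i)$. The heavy pairs therefore contribute at most
$$\sum_{i=1}^f q_ix_i\le\frac{R_b}{1-\alpha}\sum_{i=1}^f\frac{u_i}{u_1+\dots+u_i}.$$
The last sum is at most $f\le w$. It is also at most $1+\ln((u_1+\dots+u_f)/u_1)$, which is at most $1+\ln(2w/\alpha)$ when $\alpha>0$. ◀

By Observation 1, the algorithm earns at least $\sum_bR_b$. We run it with $\alpha=0$ and with $\alpha=1/(a+1)$, where $a=\lceil\ln 2w\rceil$, and keep the better solution. In the second run the ratio is $1+(1+1/a)K$, where $K=1+\ln 2w+\ln(a+1)\le3a$. This is at most $K+4$, which gives the following.

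▶ **Theorem 4.** *For every holding period $w$, there is an algorithm, polynomial in $k$, $T$, and the input size, with approximation ratio*
$$\min\bigl\{w+1,\ \ln 2w+\ln(\lceil\ln 2w\rceil+1)+5\bigr\}.$$

## 4 Line Model: One Vehicle

From now on every trip has a single price. We first describe two gadgets that both reductions use. The first makes prices encode a label, and the second makes a vehicle commit to one of several alternatives.

### 4.1 Encoding Labels as Prices

Fix an integer $h\ge1$ and a prime $p$, and identify $\mathbb F_p$ with $\{0,\dots,p-1\}$. Let
$$\rho=1+1/h,\qquad a_j=\lceil h\rho^j\rceil\quad(0\le j\le p),\qquad U=h^2\rho^p,\qquad M=a_{p-1}.$$
Then $h\rho^j\le a_j\le h\rho^{j+1}$, and in particular $M\le he^{p/h}$.

A *batch of type* $j\in\mathbb F_p$ consists of $a_j\le M$ riders of value $a_{p-j}$. Serving the whole batch at price $q$ earns $Ug_j(q)$, where
$$g_j(q)=\frac{a_j\,q}{U}\,\mathbf 1[q\le a_{p-j}].$$
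For all $j$ and $q$ we have
$$g_j(a_{p-j})\ge1,\qquad g_j(q)\le\rho^2\le4,\qquad\sum_{j}g_j(q)\le\rho^3h\le h+7.\tag{1}$$
The first two bounds are immediate. For the third, let $i$ be the largest type with $q\le a_{p-i}$, if there is one. Then $q\le h\rho^{p-i+1}$ and $\sum_{j\le i}a_j\le h^2\rho^{i+2}$. The product of these two bounds is $\rho^3hU$.

Let $\Sigma$ be an alphabet, and embed it in $\mathbb F_p^d$ with $d\ge1$ as small as possible. A *corridor* is a list of $Z=p^{d+1}\le p^2|\Sigma|$ trips, indexed by the affine maps $\varphi:\mathbb F_p^d\to\mathbb F_p$. The *demand pattern* of a label $\beta\in\Sigma$ puts a batch of type $\varphi(\beta)$ on each trip $\varphi$. At prices $q=(q_\varphi)$, serving this pattern earns $ZU\cdot G_q(\beta)$, where
$$G_q(\beta)=\mathbb E_\varphi\bigl[g_{\varphi(\beta)}(q_\varphi)\bigr]\le4 .$$

▶ **Lemma 5.** *For every label $\beta$ there are prices with $G_q(\beta)\ge1$. Conversely, for all prices $q$ there is a probability distribution $\mu$ on $\Sigma$ such that*
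$$G_q(\beta)\le\frac{h+8}{p}+8hp\,\mu(\beta)\qquad\text{for all }\beta\in\Sigma .$$

**Proof.** For the first statement, take $q_\varphi=a_{p-\varphi(\beta)}$.

For the second, use the inner product $\langle X,Y\rangle=\mathbb E_\varphi\sum_jX(\varphi,j)Y(\varphi,j)$, and let
$$X_\beta(\varphi,j)=\mathbf 1[\varphi(\beta)=j]-1/p,\qquad Y(\varphi,j)=g_j(q_\varphi).$$
We have $\langle X_\beta,X_{\beta'}\rangle=\Pr[\varphi(\beta)=\varphi(\beta')]-1/p$. Thus the vectors $X_\beta$ are orthogonal and have norm at most one. By (1), $\|Y\|^2\le\rho^5h\le32h$.

Put $\xi_\beta=\langle Y,X_\beta\rangle$. Bessel's inequality gives $\sum_\beta\xi_\beta^2\le32h$, so some distribution $\mu$ satisfies $\mu(\beta)\ge\xi_\beta^2/(32h)$ for all $\beta$. Using (1) and $\xi\le1/p+p\xi^2/4$, we obtain
$$G_q(\beta)=\frac1p\,\mathbb E_\varphi\sum_jg_j(q_\varphi)+\xi_\beta\le\frac{h+7}{p}+\frac1p+8hp\,\mu(\beta).\qquad◀$$

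### 4.2 Timetables

Consider a connected graph whose nodes, called *stops*, have levels in $\{0,\dots,m-1\}$. Its edges, called *roads*, join stops at consecutive levels. A path is *ascending* if each of its steps increases the level, and a single node counts as such a path. Each stop is the origin of its own trip of length one.

Given a number of *lanes* $\chi$ and an even window length $W$, let
$$\Gamma=mW,\qquad\Lambda=\chi\Gamma.$$
The distance between two stops is $\Lambda$ times their distance in the graph.

For each lane $c\in\{0,\dots,\chi-1\}$, a stop at level $i$ has a *window* of $W$ time steps that opens at time
$$i(\Lambda+W)+c\Gamma .$$
All windows open at multiples of $W$, and the last one closes at time $m\Lambda=\chi m^2W$. A window holds at most $W/2$ riders. They request the trip of its stop one at a time, $0,2,4,\dots$ steps after the window opens.

We divide the levels into groups of consecutive levels, called *sections*. A vehicle *uses* a pair (section, lane) if it picks up a rider in a window of that section and lane. The first pair that it uses in each section is *primary*.

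▶ **Lemma 6.** *The timetable has the following properties.*

*(a) For any lane and any ascending path, one vehicle can serve all riders of that lane along the path.*

*(b) Suppose a vehicle picks up a rider at stop $g$ in lane $c$, and later one at stop $g'$ in lane $c'$. Then $c\le c'$, and there is an ascending path from $g$ to $g'$.*

*(c) A vehicle uses fewer than $\chi$ pairs that are not primary.*

**Proof.** For (a), the vehicle shuttles on the unit trip during each window and is back at the stop when the window closes. It reaches the next stop $\Lambda$ steps later, exactly when the next window opens.

For (b), let $i$ and $i'$ be the levels of $g$ and $g'$. The distance between the stops is at most the time between the pickups, so
$$|i'-i|\Lambda\le\mathrm{dist}(g,g')<(i'-i)(\Lambda+W)+(c'-c)\Gamma+W .$$
The right side is negative if $i'<i$, so $i'\ge i$. Since $(i'-i+1)W\le\Gamma$, we get
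$$(i'-i)\Lambda\le\mathrm{dist}(g,g')<(i'-i)\Lambda+(c'-c+1)\Gamma\le(i'-i+1)\Lambda .$$
Hence $c'\ge c$. The distance is a multiple of $\Lambda$, so it equals $(i'-i)\Lambda$, and a shortest path is ascending.

By (b), the section and the lane never decrease along a route. Each pair that is not primary therefore comes with a strict increase of the lane. This proves (c). ◀

### 4.3 Construction of the Line Instance

A Label Cover instance has a bipartite multigraph $(A,B,F)$, alphabets $\Sigma_A$ and $\Sigma$, and a possibly partial map $\pi_f:\Sigma_A\to\Sigma$ for each edge $f$. Labels $\sigma$ for $u\in A$ and $\beta$ for $v\in B$ satisfy $f=(u,v)$ if $\pi_f(\sigma)=\beta$. The *value* is the largest fraction of edges satisfied by a labeling. The size $N$ of the instance bounds the cardinalities of all five sets.

▶ **Theorem 7** (Dinur and Steurer [7, Corollary 1.4]). *For every constant $c>0$, it is NP-hard to distinguish Label Cover instances of value $1$ from those of value at most $(\log N)^{-c}$.*

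Edge weights, if present, can be rounded and replaced by polynomially many parallel edges. We use soundness $\delta=(\log N)^{-3}$. Fix a constant $h$, and choose a prime $p$ with $12h^2\ln N\le p\le24h^2\ln N$.

**The network.** There are $C=N^2$ sections. Each contains its own corridor for every $v\in B$, with one stop per trip. We put these $m=C|B|Z$ stops in a row, one per level. The lanes correspond to the labels in $\Sigma_A$, and $W=2MN$. The locations are the integer points $0,\dots,m\Lambda$ of a line. Stop $i$ is at the point $i\Lambda$, and its trip ends at $i\Lambda+1$.

**The demands.** Time is divided into one *phase* of length $2m\Lambda$ for each $u\in A$. The first half of a phase follows the timetable, and the second half has no riders. In the phase of $u$, consider a section, a lane $\sigma$, and an edge $f=(u,v)$ for which $\pi_f(\sigma)$ is defined. We add the demand pattern of $\pi_f(\sigma)$ to the lane $\sigma$ windows of that section's corridor for $v$. A window receives at most $N$ batches, so they fit.

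▶ **Lemma 8.** *Let $Y=C|F|ZU$. If the Label Cover value is $1$, one vehicle can earn at least $Y$. If the value is at most $\delta$ and $N$ is large, one vehicle earns at most $Y(h+9)/p$.*

**Proof.** Given a labeling that satisfies all edges, price each corridor for the label of its vertex. In the phase of $u$, serve the lane given by the label of $u$, and then drive back to the point $0$. By Lemmas 5 and 6(a), each edge earns at least $ZU$ in each section.

For the second statement, fix arbitrary prices and a route. Consider one section. Label each $u\in A$ by the primary lane of that section in the phase of $u$, or arbitrarily if there is none. Label each $v\in B$ at random, using the distribution that Lemma 5 gives for its corridor. The expected fraction of satisfied edges is at most $\delta$. Summing the bound of Lemma 5 over the edges shows that the primary pairs of this section earn, over all phases, at most
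$$|F|ZU\left(\frac{h+8}{p}+8hp\,\delta\right).$$

In the phase of $u$, any pair earns at most $4ZU\deg(u)$. By Lemma 6(c), the pairs that are not primary earn at most $4N|F|ZU=4Y/N$ in total. Finally, $p=O(\log N)$ implies $8hp\delta+4/N\le1/p$ for large $N$. ◀

It remains to compare the gap $p/(h+9)$ with the horizon. Since $m\le p^2N^4$, for large $N$ we have
$$T=2|A|\chi m^2W\le4p^4N^{11}M\le N^{12}e^{p/h}.$$
Thus $T=N^{O(h)}$ and the reduction is polynomial. Also $\ln T\le p/h^2+p/h$, so
$$\frac{p}{h+9}\ge\frac{h^2}{(h+1)(h+9)}\,\ln T .$$
The number of locations is $n=m\Lambda+1\ge N^2$, and $n\le T\le2Nn\le n^2$. Taking $h$ large proves the theorem of this section.

▶ **Theorem 9.** *For every $\epsilon>0$, it is NP-hard to approximate the revenue within $(1-\epsilon)\ln T$ when $w=T$. This holds for one vehicle on a path with unit edges and $n\le T\le n^2$, with at most one rider per slot, and with every rider traveling one edge to the right.*

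Appending empty time steps gives hardness $(1-\epsilon)\ln w$ for $w=\lfloor T^\gamma\rfloor$ as well, for any fixed rational $\gamma\in(0,1)$.

## 5 Constant Holding Periods

In Section 4, one vehicle examined the constraints one after another, so prices had to be held for a long time. We now let many vehicles examine them simultaneously. Two new obstacles appear. Several vehicles may serve different labels of the same constraint, and a vehicle may leave one constraint for another in the middle of a section. The soundness and separation conditions below address these obstacles in turn.

▶ **Definition 10.** *A* layered instance *has an alphabet $\Sigma$, vertices in disjoint layers $B_1,\dots,B_L$, and a set $A$ of constraints. A constraint $u$ has a* scope *$(v_1(u),\dots,v_L(u))\in B_1\times\dots\times B_L$ and a set $S_u\subseteq\Sigma^L$ of at most $R$ accepted words. An* option *is a pair $(u,\sigma)$ with $\sigma\in S_u$. The pairs $(v_j(u),v_{j+1}(u))$ are directed* links.

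For a labeling $\lambda$ of the vertices, let $\lambda(u)\in\Sigma^L$ be the word that it writes on the scope of $u$. Let $\mathrm{agr}(\sigma,\omega)$ be the fraction of positions in which two words agree. We use three notions.

- The instance is *satisfiable* if some labeling has $\lambda(u)\in S_u$ for all $u$.
- It is *$\delta$-sound* if $\sum_{(u,\sigma)\in O}\mathrm{agr}(\sigma,\lambda(u))\le\delta|A|$ for every labeling $\lambda$ and every set $O$ of at most $|A|$ options.
- A coloring of $A$ is *separating* if, for distinct $u,u'$ of the same color, no directed path of links leads from the scope of $u$ to the scope of $u'$. This includes paths of length zero, so the two scopes are disjoint.

### 5.1 Bounding All Options Together

We use two published results. Feige [9] shows that, for some $\epsilon_0>0$, it is NP-hard to distinguish satisfiable 3CNF formulas from those in which every assignment violates at least an $\epsilon_0$ fraction of the clauses. This holds when each clause has three distinct variables and each variable is in exactly five clauses.

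Raz [14] shows that if a two-prover game has value at most $1-\epsilon$, then its $r$-fold parallel repetition has value at most $2^{-cr}$. Here $c>0$ depends only on $\epsilon$ and the number of possible answers.

For an integer $\kappa$, define
$$\Psi_u(\omega)=\sum_{\sigma\in S_u}\mathrm{agr}(\sigma,\omega)^\kappa\in[0,R].$$

▶ **Lemma 11.** *There are constants $c_0>0$ and $\kappa\ge2$ such that, for every fixed $r\ge1$, it is NP-hard to distinguish satisfiable layered instances from those in which*
$$\sum_{u\in A}\Psi_u(\lambda(u))\le2^{-c_0r}|A|\qquad\text{for every labeling }\lambda.\tag{2}$$
*The instances have $L=3^r$, $|\Sigma|=2^r$, and $R=7^r$. Each vertex is in at most $6^r$ scopes, and the sets $S_u$ come from a fixed family of at most $9^r$ sets.*

**Proof.** Start from Feige's formula and make three copies $x^1,x^2,x^3$ of each variable $x$. Let the $i$-th literal of each clause use the $i$-th copy, and add the condition $x^1=x^2=x^3$ for every $x$. We refer to the clauses and these conditions as *tests*.

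Each test has one variable in each of three positions and at most seven satisfying assignments. There are nine kinds of tests, and each copy is in at most six tests. If an assignment violates $f$ tests, its first copies violate at most $5f$ original clauses. There are at most twice as many tests as clauses. In the negative case, every assignment therefore violates at least an $\epsilon_0/10$ fraction of the tests.

The constraints of the layered instance are the $r$-tuples of tests. The layers are indexed by $j\in\{1,2,3\}^r$, in any fixed order. The vertex $v_j(u)$ is the tuple whose $i$-th entry is the variable in position $j_i$ of the $i$-th test of $u$. Let $\Sigma=\{0,1\}^r$. Each choice of satisfying assignments for the $r$ tests gives one accepted word, by restriction to the layers. The stated parameters follow, and a satisfiable formula gives a satisfiable instance.

Now consider the negative case. In the basic game, one prover gives a satisfying assignment to a random test, and the other gives the value of a random variable of that test. They win if the answers agree. This game has value at most $1-\epsilon_0/30$. By Raz's theorem, there is $c_0>0$ such that every labeling satisfies
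$$\sum_u\max_{\sigma\in S_u}\mathrm{agr}(\sigma,\lambda(u))\le2^{-2c_0r}|A|.\tag{3}$$

Next fix $u$ and a word $\omega$, and draw $\kappa-1$ layers independently and uniformly. The sum $\sum_{\sigma\in S_u}\mathrm{agr}(\sigma,\omega)^{\kappa-1}$ is the expected number of accepted words that agree with $\omega$ in all the drawn layers.

If the drawn layers show all three positions of the $i$-th test, its assignment is determined. Otherwise there are at most seven choices for it. The latter event has probability at most $3(2/3)^{\kappa-1}$, independently for each $i$. Hence, for a large enough constant $\kappa$,
$$\sum_{\sigma\in S_u}\mathrm{agr}(\sigma,\omega)^{\kappa-1}\le\bigl(1+18(2/3)^{\kappa-1}\bigr)^r\le2^{c_0r}.$$
It follows that $\Psi_u(\omega)\le2^{c_0r}\max_\sigma\mathrm{agr}(\sigma,\omega)$. Together with (3), this gives (2). ◀

### 5.2 Separating the Constraints

Each color will occupy its own lanes, so we can afford only a number of colors polynomial in $L$. Greedy coloring does not give this, because the number of constraints reachable by links may be exponential in $L$. We obtain a small separating coloring by modifying the instance.

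For an integer $D$, define the set of *points* $[L]\times[2LD]\times[2LD^2]$, where the first coordinate is the layer. For $x\in[LD]$, $y\in[LD^2]$, and $a\in[D]$, define a *line* $\ell$ with points
$$\ell_j=(j,\ x+ja,\ y+ja^2),\qquad j=1,\dots,L .$$
There are $\Pi=4L^3D^3$ points and $Q=L^2D^4$ lines. A *step* is a move from $\ell_j$ to $\ell_{j+1}$ on some line $\ell$.

▶ **Lemma 12.** *Every step belongs to exactly one line. A sequence of steps that begins and ends on a line $\ell$ uses only steps of $\ell$.*

**Proof.** A step determines $a$, and then $x$ and $y$. Suppose that $f$ steps with parameters $b_1,\dots,b_f$ join two points of a line with parameter $a$. Then $\sum b_i=fa$ and $\sum b_i^2=fa^2$, so $\sum(b_i-a)^2=0$. Every step therefore has parameter $a$ and stays on the line. ◀

▶ **Lemma 13.** *For every fixed $\delta\in(0,1/2]$, it is NP-hard to distinguish satisfiable from $\delta$-sound layered instances, even when a separating coloring with $Q$ colors is given. The parameters $L,|\Sigma|,R,Q$ depend only on $\delta$ and are at most $\delta^{-O(1)}$.*

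**Proof.** Take the instance of Lemma 11, using the least $r$ for which $\eta=2^{-c_0r}$ satisfies $4\eta\le\delta^\kappa$. Then $r=O(\log(1/\delta))$.

Each scope meets fewer than $P=18^r$ other scopes. We can thus greedily divide $A$ into $P$ *classes* so that the scopes within a class are disjoint. Let $D$ be the least integer greater than $14rLP^2R^2/\eta^2$. Then $Q=2^{O(r)}$.

*Assigning lines to classes.* For a map $H$ from points to $\Sigma$, write $H(\ell)=(H(\ell_1),\dots,H(\ell_L))$. We claim that the lines can be partitioned into sets $\mathcal L_1,\dots,\mathcal L_P$ such that
$$|\mathcal L_i|\ge\frac{Q}{2P}\qquad\text{and}\qquad\sum_{\ell\in\mathcal L_i}\Psi(H(\ell))\le\frac1P\sum_{\ell}\Psi(H(\ell))+\frac{\eta Q}{P}.\tag{4}$$
These conditions are required for all $i$, all maps $H$, and each of the at most $9^r$ possible functions $\Psi=\Psi_u$.

Assign the lines independently and uniformly. By Hoeffding's inequality [12], a sum of $Q$ independent variables in $[0,R]$ deviates from its mean by $t$ in a given direction with probability at most $\exp(-2t^2/(QR^2))$. Each condition in (4) therefore fails with probability at most
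$$\exp\left(-\frac{2\eta^2Q}{P^2R^2}\right)<e^{-7r\Pi},$$
where we used $Q=\Pi D/(4L)$ and $\eta\le1/2$. There are at most $P(9^r2^{r\Pi}+1)\le e^{7r\Pi}$ conditions, so a suitable partition exists. It depends only on $\delta$ and can be found by exhaustive search in constant time.

*The new instance.* A vertex of layer $j$ is a pair consisting of a vertex of $B_j$ and a point of layer $j$. The constraint set $A'$ consists of the pairs $(u,\ell)$ such that $\ell\in\mathcal L_i$, where $i$ is the class of $u$. The constraint $(u,\ell)$ has scope $((v_j(u),\ell_j))_{j\le L}$, accepted words $S_u$, and color $\ell$.

By (4), $|A'|\ge|A|Q/(2P)$. A satisfying labeling of the old instance gives one of the new instance by ignoring the points.

*Separation.* Consider a directed path of links from the scope of $(u,\ell)$ to that of $(u',\ell)$. Say that its links come from constraints $(u_1,\ell^1),\dots,(u_f,\ell^f)$. By Lemma 12, all the lines $\ell^i$ equal $\ell$. Thus $u,u_1,\dots,u_f,u'$ belong to one class. Consecutive members of this list share a vertex, so they are equal. Hence $u=u'$.

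*Soundness.* Assume (2), and let $\lambda'$ label the new instance. For each line $\ell$, setting $\lambda_\ell(v)=\lambda'(v,\ell_j)$ for $v\in B_j$ defines a labeling of the old instance. The word that $\lambda'$ writes on the scope of $(u,\ell)$ is $\lambda_\ell(u)$.

For fixed $u$, let $H$ send each point $o$ of layer $j$ to $\lambda'(v_j(u),o)$. Then $H(\ell)=\lambda_\ell(u)$ for every line $\ell$. Applying (4) to each $u$, and then (2) to each $\lambda_\ell$, gives
$$\sum_{(u,\ell)\in A'}\Psi_u(\lambda_\ell(u))\le\frac1P\sum_\ell\sum_{u\in A}\Psi_u(\lambda_\ell(u))+\frac{\eta Q|A|}{P}\le\frac{2\eta Q|A|}{P}\le4\eta|A'| .$$
The left side is the sum of the $\kappa$-th powers of the agreements of all options. By Hölder's inequality, any set of at most $|A'|$ options has total agreement at most
$$|A'|^{1-1/\kappa}(4\eta|A'|)^{1/\kappa}\le\delta|A'|.\qquad◀$$

### 5.3 Construction of the Network Instance

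Fix a prime $p$ and an integer $1\le h\le p$. Apply Lemma 13 with $\delta=1/(8hp^2)$. Write $A$ for the resulting constraint set, and discard the vertices that are in no scope.

**The network.** There are $\chi=QR$ lanes, $C=p\chi$ sections, and $k=|A|$ vehicles, and we set $W=2M$. In each section, every vertex has its own corridor, laid out as a path of $Z$ stops. The corridors of a layer share the same $Z$ levels, and the layers follow each other in order. There are thus $m=CLZ$ levels.

For each link $(v,v')$, a road joins the last stop of $v$ to the first stop of $v'$ in every section. Between consecutive sections, roads join the end of every corridor of the last layer to the start of every corridor of the next first layer. The resulting graph is connected. The trip of each stop leads to a new leaf at distance one, and all lengths are shortest path distances.

**The demands.** Number the words of each $S_u$. The lane of an option $(u,\sigma)$ is the pair formed by the color of $u$ and the number of $\sigma$. For every section and every $j$, we put the demand pattern of $\sigma_j$ in this lane of the corridor of $v_j(u)$. We say that these riders *belong* to the option.

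Distinct options in the same lane have disjoint scopes, so a window holds at most one batch.

▶ **Lemma 14.** *Let $Y=C|A|LZU$. If the layered instance is satisfiable, the optimal revenue is at least $Y$. If it is $\delta$-sound, the optimal revenue is at most $Y(h+13)/p$.*

**Proof.** Given a satisfying labeling $\lambda$, price each corridor for the label of its vertex. Assign one vehicle to each $u$, and let it serve the option $(u,\lambda(u))$ in every section. This is feasible by Lemma 6(a). The vehicles serve different riders, and each earns at least $CLZU$.

For the second statement, fix arbitrary prices and routes. We first claim that all riders picked up by one vehicle in one section and lane belong to a single option. Suppose that two of them, in order of pickup, belong to $(u,\sigma)$ and $(u',\sigma')$. Lemma 6(b) gives an ascending path between their stops. This path stays within the section, so it gives a directed path of links from the scope of $u$ to that of $u'$. The two constraints have the same color, and hence $u=u'$. The lane then determines $\sigma=\sigma'$.

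Now consider one section. Let $O$ be the set of options served in the primary pairs of the vehicles. By the claim, $|O|\le k=|A|$. Draw a random labeling $\lambda$ from the distributions that Lemma 5 gives for the corridors of this section. Every rider pays at most once, so the riders of $O$ in this section pay at most
$$LZU\sum_{(u,\sigma)\in O}\left(\frac{h+8}{p}+8hp\,\mathbb E\bigl[\mathrm{agr}(\sigma,\lambda(u))\bigr]\right)\le|A|LZU\left(\frac{h+8}{p}+8hp\,\delta\right).$$
Since $8hp\delta=1/p$, the primary pairs of all sections earn at most $Y(h+9)/p$.

By Lemma 6(c), each vehicle uses fewer than $\chi$ other pairs. By the claim, it earns at most $4LZU$ in each of them. These pairs add at most $4\chi|A|LZU=4Y/p$. ◀

The quantities $\chi,C,L,Z$ are all $p^{O(1)}$ and do not depend on the formula. The horizon is $T_0=2M\chi m^2$, and $M\le pe^{p/h}$. There is therefore an absolute constant $c$ such that
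$$\chi m^2\le p^c\qquad\text{and}\qquad T_0\le p^c\,e^{p/h}.\tag{5}$$

▶ **Theorem 15.** *There is a constant $c'$ such that, for every sufficiently large fixed $w$, it is NP-hard to approximate the revenue with holding period $w$ within $\ln w-c'\ln\ln w$. The fleet size is part of the input. The result holds with $T=w$, metric lengths, riders only on trips of length one, and at most one rider per slot.*

**Proof.** Choose a prime $p$ between $\ln^2w$ and $2\ln^2w$. Let $\theta=\ln w-c\ln p$ and $h=\lceil p/\theta\rceil$. For large $w$ we have $1\le\theta\le\sqrt p$, so $1\le h\le p$.

By (5), $T_0\le p^ce^\theta=w$. We extend the horizon to $w$ without adding riders, so each trip forms one block. By Lemmas 13 and 14, every factor below $p/(h+13)$ is NP-hard. Finally,
$$\frac{p}{h+13}\ge\frac{\theta}{1+14\theta/p}\ge\theta-\frac{14\theta^2}{p}\ge\theta-14=\ln w-O(\log\log w).\qquad◀$$

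Theorems 4 and 15 together show that, unless P = NP, the best ratio achievable in polynomial time for a fixed holding period $w$ is $\ln w\pm O(\log\log w)$.

## 6 Impatient Demands

So far, each rider has been present for one time step. We now consider a model much closer to the static one. Every trip has a single price, and the horizon is divided into $J$ equal periods. Each rider appears at the start of a period, can be picked up at any time during it, and leaves when it ends. For $J=1$ this is the static problem, for which [2] gives a 12-approximation.

▶ **Theorem 16.** *There is $\gamma>0$ such that, for every sufficiently large fixed $J$, it is NP-hard to approximate the revenue within $J^\gamma$ when there are $J$ periods and one price per trip.*

**Proof.** Use the construction of Section 5.3 with $h=1$ and a prime $p$ between $J^{1/c}/2$ and $J^{1/c}$. By (5), we may extend its horizon to $JW$. Windows open at multiples of $W$, so each window coincides with one of the $J$ periods. Let every rider be present throughout its window.

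The solution for satisfiable instances remains feasible. The upper bound in Lemma 14, including its use of Lemma 6, requires only that each rider is picked up within its window and pays at most once. It therefore still holds. The gap is $p/14\ge J^{1/c}/28$, which exceeds $J^{1/(2c)}$ for large $J$. ◀

## 7 Selfish Drivers

Bhawalkar, Kollias, and Purohit also let drivers choose their own routes once prices are announced. In the dynamic version of their game, the drivers who use a slot share its revenue equally. The platform seeks prices that maximize revenue at equilibrium.

▶ **Observation 17.** *For every fixed $k$ and $\epsilon>0$, with $w=T$ and $k$ selfish drivers on a path, it is NP-hard to approximate the optimal equilibrium revenue within $(1-\epsilon)\ln T$. This holds whether prices are evaluated by their best or their worst Nash equilibrium.*

**Proof.** Replace every rider in the instance of Theorem 9 with $k$ copies. At any price, a slot then has demand $0$ or $k$. A driver's wage does not depend on the other drivers, and it equals the revenue of that driver's route in the original instance.

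For any prices, an equilibrium therefore exists, and every equilibrium earns exactly $k$ times the revenue of the best single route. The gap of Lemma 8 carries over. ◀
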